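\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\underline{t}}
\newcommand{\hi}{\overline{t}}

\begin{document}
\title{Near-Optimal Recovery with Arbitrary Repair and Deterioration Rates under Forest or Bounded-Cluster Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery problem of Gehlot, Sundaram and Ukkusuri, in which one entity tries to fully repair as many of $N$ deteriorating components as possible, subject to precedence constraints and a time limit $T$. Existing policies have guarantees only if deterioration is at least as fast as repair, or if repair is roughly $N$ times faster. We allow arbitrary heterogeneous rates. Let $n=N+\min\{T,L\}$, where $L$ bounds the common denominator of each component's data. For every fixed $\epsilon>0$, we compute a $(1-\epsilon)$-optimal feedback policy in time polynomial in $n$ if the connected pieces of the precedence graph have bounded size, and in time $n^{O(\log n)}$ if the graph is any forest of out-trees. The previous guarantee for trees with at most $k$ nodes was $1/k$, and it required fast repair and $T=\infty$. We also prove nearly matching limitations. Exact optimization is strongly NP-hard for chains of seven nodes. Under the Exponential Time Hypothesis, no constant factor can be achieved on forests in time $n^{O((\log n)^{1-\gamma})}$, for any $\gamma>0$. If a single component may have several immediate predecessors, it is NP-hard to achieve even the factor $N^{-1+\gamma}$.
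\end{abstract}

\section{Introduction}
After a disaster or an attack, the damaged components of a system keep losing health until they receive attention. A component whose health reaches zero is lost, while one that is restored to full health is safe. A repair entity can work on one component at a time, and some components cannot be worked on until others have been restored. The entity must decide which components to abandon, which to keep barely alive, and which to finish first.

This control problem was formulated in \cite{tac}, and precedence and time constraints were added in \cite{source}. The available theory covers two extremes. If every component deteriorates at least as fast as it is repaired, there is no benefit in interrupting a repair. For identical rates satisfying an integrality condition, targeting the healthiest available component is then $1/2$-optimal \cite{source}. If repair is roughly $N$ times faster than deterioration, where $N$ is the number of components, one can instead target the component that would be least healthy after one more step. This rule is $1/k$-optimal when time is unlimited and the dependencies are trees with at most $k$ nodes \cite{source}. The multi-agency model of \cite{multi} is analyzed at the same two extremes. The paper \cite{source} asks for better ratios, for guarantees under a time constraint when repair is fast, and for near-optimal policies between the extremes. We are not aware of an earlier guarantee for general rates, even without precedence constraints.

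Related scheduling results do not settle these questions. Scheduling with deteriorating jobs \cite{cheng,gkikas} mostly concerns uninterrupted processing, whereas a component may need many short visits merely to survive. With precedence constraints and due dates \cite{lenstra,efsandiari}, late jobs are still processed and do not destroy their successors. The tree knapsack problem \cite{johnson} has a single deadline and no deterioration. For choosing a heaviest schedulable set of synchronous periodic tasks, \cite{bonifaci} obtains a constant factor using faster processors. We give the entity no extra speed or time.

We build on several known ideas. Our feasibility test adapts the processor demand criterion of real-time scheduling \cite{baruah}. Keeping the first few steps of a demand function and linearizing the rest comes from \cite{albers}. We also use rounding of vertices of linear programs with few side constraints \cite{frieze,grandoni}, linear grouping \cite{vega}, and enumeration of load profiles \cite{bansal}. Our main lower bound uses routing to sparsify constraint systems \cite{polishchuk,marx} and expanders to amplify a gap \cite{alon}. Sparse constraint systems were used in \cite{doron} for related lower bounds on multidimensional knapsack.

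\subsection*{Our contributions}
Our algorithms allow arbitrary heterogeneous rational rates, and a finite or infinite time constraint $T$. Running times are expressed in terms of $n=N+\min\{T,L\}$, where $L$ bounds the common denominator of each component's data.

First, for any precedence graph, we characterize exactly which repair deadlines can be met, and give one feedback rule that meets them (Theorem~\ref{thm:plan}). Second, for fixed $k$ and $\epsilon$, we compute a $(1-\epsilon)$-optimal policy in time polynomial in $n$ when the components are equally important and each connected piece of the graph has at most $k$ nodes (Theorem~\ref{thm:ptas}). This includes the case without precedence constraints. Third, for forests of out-trees of any size and with any weights, we compute a $(1-\epsilon)$-optimal policy in time $n^{O(\log n)}$ (Theorem~\ref{thm:forest}). This answers the three questions above on the graphs for which \cite{source} proved the ratio $1/k$.

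Finally, we show that these classes of graphs have different complexity. Exact optimization is strongly NP-hard for $k=7$ (Proposition~\ref{prop:exact}). Under the Exponential Time Hypothesis (ETH), the exponent $\log n$ for forests cannot be lowered to $(\log n)^{1-\gamma}$, even to obtain a constant factor (Theorem~\ref{thm:eth}). One node with several in-neighbors makes the factor $N^{-1+\gamma}$ NP-hard to achieve (Theorem~\ref{thm:gate}).

The next section states the problem. We then treat general graphs, small clusters and forests in turn. The hardness proofs are in the appendix.

\section{Problem Statement}
The components are the nodes of a directed acyclic graph (DAG) $G=\{\mathcal V,\mathcal E\}$ with $|\mathcal V|=N\ge2$. Node $j$ has an initial health $v_0^j$, a repair rate $a_j$ and a deterioration rate $d_j$, all rational numbers in $(0,1)$. The rates are written $\Delta^j_{inc}$ and $\Delta^j_{dec}$ in \cite{source}. At each time-step $t=0,1,\ldots,T$, where $T\in\mathbb N\cup\{\infty\}$, the entity targets a node $u_t$, and
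\begin{equation*}
v^j_{t+1}=\begin{cases}
v_t^j & \text{if } v_t^j\in\{0,1\},\\
\min\{1,v_t^j+a_j\} & \text{if } v_t^j\in(0,1),\ u_t=j,\\
\max\{0,v_t^j-d_j\} & \text{if } v_t^j\in(0,1),\ u_t\ne j.
\end{cases}
\end{equation*}
A node with health $1$ is \textbf{repaired}, and a node with health $0$ has \textbf{failed}. A node may be targeted only when all its in-neighbors are repaired. We write $H=T+1$ for the number of time-steps.

We also allow the entity to idle. This gives no advantage, because replacing an idle step by a step on a node without in-neighbors lowers no health value at any time.

\begin{problem}\label{prob}
Given the above data and rational weights $w_j\ge0$, find a control sequence that respects the precedence constraints and maximizes the reward, which is the total weight of the nodes repaired by time $H$.
\end{problem}

The problem of \cite{source} is the \emph{unweighted} case $w_j=1$. We denote the optimal reward by $\OPT$. A policy computed for an instance is \emph{$\alpha$-optimal} if its reward is at least $\alpha\OPT$.

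\begin{definition}
A \textbf{cluster} is a connected piece of $G$ when edge directions are ignored. The graph is a \textbf{forest} if every node has at most one in-neighbor.
\end{definition}

Let $L\ge2$ be an integer such that, for each $j$, the numbers $v_0^j,a_j,d_j$ have a common denominator at most $L$. Put
\[
n=N+\min\{T,L\}.
\]
Stated running times omit a factor polynomial in the binary length of the input. Logarithms have base $2$ unless indicated otherwise.

\section{Control Sequences for Arbitrary Rates}
\subsection{An exact characterization}
Let $x_j(t)$ be the number of time-steps before $t$ at which $j$ is targeted. Up to and including the time at which $j$ is repaired or fails, its health is
\[
h_j(t)=v_0^j+(a_j+d_j)x_j(t)-d_jt,
\]
truncated to $[0,1]$. Define
\begin{align*}
\ell_j(t)&=\max\left\{0,\left\lfloor\frac{d_jt-v_0^j}{a_j+d_j}\right\rfloor+1\right\},\\
e_j(t)&=\left\lceil\frac{1-v_0^j+d_jt}{a_j+d_j}\right\rceil,
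\qquad \phi_j=\left\lceil\frac{v_0^j}{d_j}\right\rceil .
\end{align*}
Then
\begin{equation}\label{eq:barriers}
\begin{aligned}
h_j(t)>0&\iff x_j(t)\ge\ell_j(t),\\
h_j(t)\ge1&\iff x_j(t)\ge e_j(t).
\end{aligned}
\end{equation}
Both functions are nondecreasing, and $e_j\ge\max\{1,\ell_j\}$. Also, $\ell_j(t)=0$ exactly when $t<\phi_j$. The \emph{demand} of node $j$ with completion time $C$ is the nondecreasing function
\[
f_j^C(t)=\begin{cases}\ell_j(t)&\text{if }t<C,\\ e_j(C)&\text{if }t\ge C.\end{cases}
\]
It first becomes positive at time $\min\{C,\phi_j\}$.

\begin{definition}
A \textbf{plan} is a set $S\subseteq\mathcal V$ with integers $1\le C_j\le H$, $j\in S$, such that every edge $(i,j)$ with $j\in S$ satisfies
\begin{equation}\label{eq:prec}
i\in S\quad\text{and}\quad C_i\le\min\{C_j,\phi_j\}.
\end{equation}
Its weight is $\sum_{j\in S}w_j$. It is \textbf{feasible} if
\begin{equation}\label{eq:demand}
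\sum_{j\in S}f_j^{C_j}(t)\le t\quad\text{for all integers }1\le t\le H.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:plan}
Consider any instance of Problem~\ref{prob}.
\begin{enumerate}
\item The nodes repaired by a control sequence that respects the precedence and time constraints, together with their repair times, form a feasible plan. Moreover, $x_j(t)\ge f_j^{C_j}(t)$ for each such node and each $t$.
\item Given a feasible plan, consider the policy that targets the unrepaired node $j\in S$ with the least value of
\begin{equation}\label{eq:index}
\min\left\{C_j,\ t+\lceil v_t^j/d_j\rceil\right\},
\end{equation}
breaking ties by a fixed topological order of $G$. This policy respects the precedence constraints and repairs every $j\in S$ by time $C_j$.
\end{enumerate}
Hence $\OPT$ is the largest weight of a feasible plan.
\end{theorem}

\begin{IEEEproof}
For the first part, \eqref{eq:barriers} gives $x_j(t)\ge f_j^{C_j}(t)$, and $\sum_jx_j(t)\le t$ then gives \eqref{eq:demand}. Node $j$ is first targeted before time $\min\{C_j,\phi_j\}$, and its in-neighbors are repaired by then. This gives \eqref{eq:prec}.

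For the second part, create $e_j(C_j)$ unit tasks for each $j\in S$. The deadline of the $r$th task is the least $t$ with $f_j^{C_j}(t)\ge r$. List all tasks by deadline, breaking ties topologically. Go through the list, spending one step on the node of each task, but skipping the task if that node is already repaired.

By \eqref{eq:demand}, all tasks with deadline at most $t$ have been dealt with by time $t$. Thus, at each time, either $j$ is repaired or $x_j(t)\ge f_j^{C_j}(t)$. By \eqref{eq:barriers}, node $j$ never fails and is repaired by time $C_j$.

In fact, $j$ is repaired once its last task has been dealt with. This is clear if that task is skipped. Otherwise it ends at a time $t\le C_j$ with $x_j(t)=e_j(C_j)\ge e_j(t)$. For an edge $(i,j)$, condition \eqref{eq:prec} places all tasks of $i$ before all tasks of $j$. The precedence constraints therefore hold.

Finally, if $j$ is unrepaired at time $t$, its next task has number $x_j(t)+1$. We have $\ell_j(t')>x_j(t)$ exactly when $v_t^j-d_j(t'-t)\le0$. The deadline of that task is therefore \eqref{eq:index}, so the list and the policy produce the same sequence.
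\end{IEEEproof}

All our algorithms output a feasible plan, which is executed by the rule \eqref{eq:index}.

\begin{example}
Take three nodes without precedence constraints, with $a_j=0.03$, $d_j=0.02$, $T=\infty$ and $v_0=(0.02,0.99,0.06)$. Targeting the healthiest node loses node $1$ at once. Targeting the least healthy node also loses a node. Indeed, while all three are unfinished, their total health falls from $1.07$ by $0.01$ per step, so the least healthy one is never within one step of repair.

However, the plan $C=(200,2,200)$ is feasible. Its demand is $1,2,3,4,4,6$ at $t=1,\ldots,6$, at most $0.8t+1.4$ for $7\le t<200$, and $200$ afterwards. Thus \eqref{eq:index} repairs all three nodes.
\end{example}

\subsection{Shortening the horizon}
\begin{lemma}\label{lem:horizon}
Let $\tau=2NL^2$, and let $r\ge1$ be an integer. Replacing $H$ by $\min\{H,\tau\}$ lowers $\OPT$ by at most $\max_jw_j$. Replacing $H$ by $\min\{H,\tau+(L+1)^r\}$ lowers it by at most $\OPT/r$.
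\end{lemma}

\begin{IEEEproof}
Take an optimal sequence and its plan, and let $B=\{j\in S:C_j>\tau\}$. We may assume that $B\ne\emptyset$. Since all $\phi_j\le L$, no node of $B$ has an out-neighbor in $S$.

Delete any one node $i\in B$, and set $C_j=\tau$ for the rest of $B$. This preserves \eqref{eq:prec} and does not increase the demand before $\tau$. At time $\tau$, the deletion saves
\[
\ell_i(\tau)>(\tau/L-1)/2\ge(N-1)L.
\]
Each other node of $B$ adds
\[
e_j(\tau)-\ell_j(\tau)<1+1/(a_j+d_j)\le L.
\]
The new demand is constant from $\tau$ on, so the new plan is feasible. This proves the first claim. It also proves the second when $|B|\ge r$, by taking $i$ to be the lightest node of $B$.

Suppose $|B|<r$. From time $\tau$ on, all nodes of $B$ may be targeted, and steps on other nodes can be made idle. The vector of health values of $B$ takes at most $(L+1)^r$ values. Removing the steps between repetitions of this vector gives a sequence that is no longer than before and repairs $S$ by time $\tau+(L+1)^r$.
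\end{IEEEproof}

For fixed $\epsilon$, we may therefore assume $H\le n^{O(1)}$ at the cost of a factor $1-\epsilon$.

\subsection{A policy with an additive guarantee}
We will use the following standard fact three times. If a polytope $\mathcal P$ is intersected with $K$ half-spaces, each vertex of the result lies in a face of $\mathcal P$ of dimension at most $K$. Otherwise, one could move in two opposite directions within its minimal face while keeping the $K$ linear forms constant. When $\mathcal P$ is a unit cube, such a vertex has at most $K$ fractional coordinates.

\begin{theorem}\label{thm:lp}
Let $G$ be a DAG in which each cluster has total weight at most $W$, and let $\epsilon\in(0,1)$. A feasible plan of weight at least
\[
(1-\epsilon)\OPT-O(W\epsilon^{-1}\log n)
\]
can be computed in time polynomial in $1/\epsilon$ and the binary length of the input.
\end{theorem}

\begin{IEEEproof}
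By the first part of Lemma~\ref{lem:horizon}, we may assume $H\le2n^3$ at a loss of at most $W$. Divide $\{1,\ldots,H\}$ into consecutive intervals $[\lo_s,\hi_s]$, $1\le s\le K$, with $\hi_s=\min\{H,\lfloor(1+\epsilon)\lo_s\rfloor\}$. Then $K=O(\epsilon^{-1}\log n)$.

In an optimal plan, round each $C_j$ down to the left end of its interval. This preserves \eqref{eq:prec} and increases no demand at any $\hi_s$. The rounded plan thus has demand at most $(1+\epsilon)\lo_s$ at $\hi_s$.

Encode plans whose completion times are left endpoints by variables $y_{j,s}$, where $y_{j,s}=1$ means that $j\in S$ and $C_j\le\lo_s$. Let $s_j$ be the last index with $\lo_{s_j}\le\phi_j$. These plans are the integer points of the polytope $\mathcal P$ given by
\begin{gather*}
0=y_{j,0}\le y_{j,1}\le\cdots\le y_{j,K}\le1,\\
y_{j,s}\le y_{i,\min\{s,s_j\}}\quad\text{for }(i,j)\in\mathcal E,\ 1\le s\le K.
\end{gather*}
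Thresholding all coordinates at one uniformly random level preserves these inequalities and the expected value of each coordinate. Hence $\mathcal P$ is integral. It is also a product of polytopes, one for each cluster.

Maximize $\sum_jw_jy_{j,K}$ over $\mathcal P$ subject to
\[
\sum_{j}\sum_{r=1}^K(y_{j,r}-y_{j,r-1})f_j^{\lo_r}(\hi_s)\le\lo_s,
\quad1\le s\le K.
\]
The rounded optimal plan, divided by $1+\epsilon$, is feasible for this program. An optimal vertex lies in a face of $\mathcal P$ of dimension at most $K$, so it is integral on all but at most $K$ clusters. Set the variables of those clusters to zero. This loses at most $KW$ and increases no demand. For $t\in[\lo_s,\hi_s]$, the resulting plan has demand at most $\lo_s\le t$, so it is feasible.
\end{IEEEproof}

\section{Control Sequences for Clusters of Bounded Size}
We now remove the additive loss.

\begin{theorem}\label{thm:ptas}
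Fix $k\ge1$ and $\epsilon\in(0,1)$. Consider an unweighted instance whose clusters have at most $k$ nodes, with arbitrary rates and $T\in\mathbb N\cup\{\infty\}$. A $(1-\epsilon)$-optimal policy can be computed in time $n^{O(1)}$, where the exponent depends only on $k$ and $\epsilon$.
\end{theorem}

Constants in this section may depend on $k$ and $\epsilon$. It suffices to obtain the factor $1-3\epsilon$. By Lemma~\ref{lem:horizon}, assume $H\le n^{O(1)}$, and let $p$ be the optimal reward for this horizon. Put $m=\lceil\log(nH)\rceil$, and fix an even integer $q\ge6k/\epsilon$.

If $p<q$, we can enumerate all plans with fewer than $q$ nodes. If $p>cm$ for a suitable constant $c$, Theorem~\ref{thm:lp} gives reward at least $(1-2\epsilon)p$. We run both procedures, and also run the procedure below for every candidate value
\[
q\le p\le cm,
\]
keeping the best plan found. Every plan returned will be feasible, so we only analyze the reward for the correct $p$.

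Define
\[
b=\lceil qm/p\rceil,\qquad \sigma=\frac{2^{-b}}{30q},\qquad P=(q+2)p.
\]
Since $pb\le qm+p$, we have
\begin{equation}\label{eq:budget}
P\log(1/\sigma)=O(m).
\end{equation}
We first find a near-optimal plan that leaves a fraction $15\sigma$ of the time unused. We then use this slack to describe its demand with only $O(m)$ bits.

\subsection{Creating slack}
Extend $f_j^C$ to real $t\ge1$ by $f_j^C(t)=f_j^C(\lfloor t\rfloor)$. Let $\rho_j=d_j/(a_j+d_j)<1$. The function $\ell_j$ increases by at most one per step, so there is a first integer $\psi_j$ with $\ell_j(\psi_j)=q$. For integers $t\ge\psi_j$,
\begin{equation}\label{eq:linear}
|\ell_j(t)-q-\rho_j(t-\psi_j)|<1.
\end{equation}
If $C\le\psi_j$, let $g_j^C=f_j^C$. Otherwise, call the node \emph{long}, and let
\[
g_j^C(t)=\begin{cases}
f_j^C(t)&\text{if }t<\psi_j,\\
q+1+\rho_j(t-\psi_j)&\text{if }\psi_j\le t<C,\\
e_j(C)+2&\text{if }t\ge C.
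\end{cases}
\]
By \eqref{eq:linear}, $g_j^C$ is nondecreasing, and $f_j^C\le g_j^C\le f_j^C+2$ at integer times.

The function $g_j^C$ is a sum of at most $q+2$ \emph{pieces}. These are \emph{steps} $J\mathbf 1[t\ge\tau]$ with $J>0$ and, for a long node, one \emph{ramp}
\[
\rho_j\big((t-\psi_j)^+-(t-C)^+\big),
\]
where $x^+=\max\{x,0\}$. For a plan, write $\Gamma(t)=\sum_{j\in S}g_j^{C_j}(t)$.

\begin{lemma}\label{lem:slack}
There is a plan with between $(1-\epsilon)p$ and $p$ nodes such that $\Gamma(t)\le(1-15\sigma)t$ for all real $t\ge1$.
\end{lemma}

\begin{IEEEproof}
Start with an optimal plan. Order its long nodes by $\psi_j$, and mark those in positions $1,1+q/2,1+q,\ldots$. At most $2p/q+1$ nodes are marked. Delete their clusters from the plan.

Suppose $s$ of the original long nodes have $\psi_j\le t$. At least $2s/q$ of them are marked, and each has demand at least $q$ at time $t$. The deletion thus saves at least $2s$, while replacing $f$ by $g$ adds at most $2s$. Hence $\Gamma(t)\le t$ for $t=1,\ldots,H$.

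The intervals $[2^{bi},2^{b(i+1)})$, $i\ge0$, divide $\{1,\ldots,H\}$ into at most $p/q+1$ parts. In part $i$, let $t_i$ be the first integer with $\Gamma(t_i)>t_i/2$, if there is one. Over the remaining nodes, minimize $\sum_jz_j$ subject to $0\le z_j\le1$ and
\[
\sum_jz_jg_j^{C_j}(t_i)\ge\Gamma(t_i)/q\quad\text{for every }t_i.
\]
The choice $z_j=1/q$ is feasible. An optimal vertex therefore has at most $p/q$ coordinates equal to one, and at most $p/q+1$ fractional coordinates. Delete the clusters of all nodes in its support.

At integer times $t\ge t_i$ in part $i$, this lowers $\Gamma(t)$ by at least $t_i/(2q)\ge15\sigma t$. At all other integer times up to $H$, we already had $\Gamma(t)\le t/2$. The claimed bound follows at integers. It extends to real $t$ because $\Gamma$ is nondecreasing, affine on each interval $[r,r+1)$ with integer $r$, and constant from $H$ on.

In total, at most $k(4p/q+2)\le6kp/q\le\epsilon p$ nodes were deleted.
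\end{IEEEproof}

\subsection{A small family of demand profiles}
We round the pieces of every function $g_j^C$ upwards in two stages, and track the effect on the plan of Lemma~\ref{lem:slack}.

First, call the numbers $(1+\sigma)^i$, $i\ge0$, \emph{grid times}. Move each step back to the last grid time at or before it, keeping its height. Enlarge the interval $[\psi_j,C]$ of each ramp to the smallest interval with grid endpoints, keeping its slope.

A ramp changes at time $t$ only if $\psi_j\le2t$, and it then increases by at most $2\sigma\rho_j\min\{t,C\}$. This is at most $2\sigma g_j^C(3t)$. Indeed, $g_j^C(3t)\ge\rho_jt$ if $3t<C$, and $g_j^C(3t)\ge e_j(C)\ge\rho_jC$ otherwise. The total after this stage is therefore at most
\[
\Gamma((1+\sigma)t)+2\sigma\Gamma(3t)\le(1-8\sigma)t.
\]

Second, define the \emph{magnitude} of a step as its height divided by its time, and that of a ramp as its slope. A piece of magnitude $\mu$ is at most $\mu t$. By the last bound, all magnitudes in our plan are at most one. We discard every pair $(j,C)$ having a larger magnitude.

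Let $\mu_i=(1+\sigma)^{-i}$, and let $I$ be the least index with $\mu_I\le\sigma/P$. Round each magnitude up to the set $\{\mu_0,\ldots,\mu_I\}$. Our plan has at most $P$ pieces, so this adds at most $\sigma t+P\mu_It\le2\sigma t$. Its rounded total $\widetilde\Gamma$ satisfies
\begin{equation}\label{eq:rounded}
\widetilde\Gamma(t)\le(1-6\sigma)t.
\end{equation}

An \emph{atom} is specified by an index $0\le i\le I$, a time $\tau$, and one of the three forms
\[
\mu_it\,\mathbf 1[t\ge\tau],\qquad \mu_i(t-\tau)^+,\qquad -\mu_i(t-\tau)^+.
\]
Here $\tau$ is a grid time at most $2H$, or $\tau=\infty$, which gives the zero function. A rounded step is the sum of an atom of the first form and one of the third. A rounded ramp is the sum of an atom of the second form and one of the third. Each pair $(j,C)$ that was not discarded thus has at most $2(q+2)$ atoms, whose sum is at least $f_j^C$ at integer times.

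\begin{definition}
Let $\beta_i=1+\lfloor\sigma^3i\rfloor$. A \textbf{template} is a multiset of at most $29P$ atoms in which every atom of index $i$ has multiplicity divisible by $\beta_i$. It is \textbf{safe} if its sum is at most $t$.

A plan \textbf{fits} a template if its atoms can be assigned to distinct members of the template, each to a member that is at least as large, so that all unassigned members are nonnegative. All these inequalities are required for $t=1,\ldots,H$.
\end{definition}

Any plan that fits a safe template is feasible.

\begin{lemma}\label{lem:template}
There are $2^{O(m)}$ templates, and the plan of Lemma~\ref{lem:slack} fits a safe one.
\end{lemma}

\begin{IEEEproof}
The plan has at most $2P$ atoms. Divide them into classes according to form and index. The atoms of one form and index $i$, including the zero atom, are totally ordered as functions. Any two of them differ by at most $\mu_it$.

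Pad each class with fewer than $\beta_i$ zero atoms so that its size is divisible by $\beta_i$. Sort it in decreasing order and cut it into runs of length $\beta_i$. Replace each atom by the first atom of its run. The increase in a run is at most $\beta_i-1$ times the difference between its first and last atoms. These differences sum to at most $\mu_it$ over the class. Hence the total increase is at most
\[
3\sigma^3t\sum_{i\ge0}i(1+\sigma)^{-i}=3\sigma(1+\sigma)t\le6\sigma t.
\]
By \eqref{eq:rounded}, the new multiset has sum at most $t$.

Since $I\le3\sigma^{-1}\ln(P/\sigma)$, the number of padding atoms is at most
\[
3\sigma^3I^2\le27\sigma\ln^2(P/\sigma)\le27P.
\]
The multiset is therefore a safe template. Assign each original atom to its replacement. The unassigned members replaced zero atoms, so they are nonnegative. Thus the plan fits.

To count templates, let $\Theta=O(m/\sigma)$ be the number of possible times $\tau$, and put $z=\sigma^4$. Since $1/\sigma$ is an integer,
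\[
\sum_{i\ge0}z^{\beta_i}=\frac{\sigma^{-3}z}{1-z}\le2\sigma.
\]
Give a multiset with $r$ members the weight $z^r$. Every template has weight at least $z^{29P}$, so the number of templates is at most
\[
z^{-29P}\prod_{i\ge0}(1-z^{\beta_i})^{-3\Theta}\le\sigma^{-116P}\exp(12\Theta\sigma).
\]
By \eqref{eq:budget}, this is $2^{O(m)}$.
\end{IEEEproof}

\subsection{Near-optimal policy}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:ptas}]
Since $1/\sigma=2^{O(m)}$, there are $2^{O(m)}$ atoms, each described by rationals with $2^{O(m)}$ bits. We list all templates by adding $\beta_i$ copies of one atom at a time, and keep the safe ones.

For each safe template, we find a largest fitting plan by dynamic programming over the clusters. The state is the set of members of the template assigned so far. There are at most $2^{29P}=2^{O(m)}$ states. For the next cluster, we try each of its at most $(H+1)^k$ plans that avoid discarded pairs. We also try each admissible assignment of the $O(1)$ atoms of that plan to unused members. At the end, we accept the states whose unused members are nonnegative.

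Every accepted plan is feasible. By Lemmas~\ref{lem:slack} and~\ref{lem:template}, the best one has at least $(1-\epsilon)p$ nodes. The running time is $2^{O(m)}=n^{O(1)}$.
\end{IEEEproof}

The loss of $\epsilon$ cannot be avoided in general unless $\mathrm P=\mathrm{NP}$. To state this, call an instance \emph{basic} if it is unweighted, $T=\infty$, $L$ is polynomial in $N$, and all nodes have the same rates $a,d$ with $a>(N-1)d$. Basic instances satisfy the rate and time assumptions of the $1/k$ guarantee in \cite{source}.

\begin{proposition}\label{prop:exact}
Computing $\OPT$ is NP-hard for basic instances consisting of disjoint chains of seven nodes.
\end{proposition}

\section{Control Sequences for Forests}
When trees are large, deleting one node may forfeit most of the reward. We will therefore control a narrow set of important nodes exactly, and approximate only the demand of the others.

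\subsection{Near-optimal policy}
\begin{theorem}\label{thm:forest}
Fix $\epsilon\in(0,1)$. Let $G$ be a forest, with arbitrary rates and weights and $T\in\mathbb N\cup\{\infty\}$. A $(1-\epsilon)$-optimal policy can be computed in time $n^{O(\log n)}$, where the constant depends only on $\epsilon$.
\end{theorem}

Again it suffices to obtain the factor $1-3\epsilon$, and we assume $H\le n^{O(1)}$ by Lemma~\ref{lem:horizon}. Put $K=2+\lfloor\log_{1+\epsilon}H\rfloor$.

A \emph{frame} consists of:
\begin{itemize}
\item a set $B\subseteq\mathcal V$, called the \emph{trunk}, that is closed under taking ancestors and has at most $K/\epsilon$ leaves;
\item a division of $\{1,\ldots,H\}$ into at most $K$ intervals $[\lo_s,\hi_s]$, each with a budget $c_s\in\{0,\ldots,H\}$.
\end{itemize}
A plan containing $B$ \emph{obeys} the frame if the following conditions hold.
\begin{enumerate}
\item Its completion times on $B$ are the repair times of a control sequence that respects precedence, targets only nodes of $B$, and idles in at least $c_s$ of its first $\lo_s$ steps, for every $s$.
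\item Its nodes outside $B$ have total demand at most $c_s$ at time $\hi_s$, for every $s$.
\end{enumerate}

\begin{lemma}\label{lem:frame}
Every plan that obeys a frame is feasible. Some plan of weight at least $(1-2\epsilon)\OPT$ obeys a frame.
\end{lemma}

\begin{IEEEproof}
Let $t\in[\lo_s,\hi_s]$. By Theorem~\ref{thm:plan}, the trunk has demand at most $\sum_{j\in B}x_j(t)\le t-c_s$. The other nodes have demand at most $c_s$. This proves feasibility.

Now take an optimal sequence and its plan $(S,C)$. Let $B$ contain each $j\in S$ whose descendants in $S$, including $j$, weigh more than $\epsilon\OPT/K$. This set is closed under taking ancestors. Its leaves have disjoint sets of descendants, so there are at most $K/\epsilon$ of them. The set $S\setminus B$ splits into subtrees, which we call \emph{branches}. Each has weight at most $\epsilon\OPT/K$, and deleting whole branches preserves \eqref{eq:prec}.

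Let $F(t)$ be the total demand of the branches. It is nondecreasing and takes values in $\{0,\ldots,H\}$. Divide time into the interval on which $F=0$ and the intervals on which $\lfloor\log_{1+\epsilon}F\rfloor$ is constant. There are at most $K$ nonempty intervals. With $c_s=F(\lo_s)$, we have $F(\hi_s)\le(1+\epsilon)c_s$.

In the optimal sequence, make every step on a node outside $B$ idle. By Theorem~\ref{thm:plan}, at least $F(\lo_s)$ of the first $\lo_s$ steps become idle. This gives the first condition.

For the second condition, select a fraction in $[0,1]$ of each branch so as to maximize weight, subject to demand at most $c_s$ at each $\hi_s$. The uniform fraction $1/(1+\epsilon)$ is feasible. An optimal vertex has at most $K$ fractional branches. Keeping only the fully selected branches and the trunk leaves weight at least $\OPT/(1+\epsilon)-\epsilon\OPT\ge(1-2\epsilon)\OPT$.
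\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:forest}]
A trunk is determined by its leaves, so there are $n^{O(\log n)}$ frames. By Lemma~\ref{lem:frame}, it suffices to find a heaviest plan obeying a given frame. Call an integer vector $y$ with $0\le y_s\le c_s$ a \emph{load}. There are at most $(H+1)^K$ loads.

We first handle nodes outside the trunk. For $j\notin B$, $0\le\tau\le H$ and a load $y$, consider plans on the subtree rooted at $j$, viewed as a graph of its own. Let $R_j(\tau,y)$ be the largest weight of such a plan that has demand at most $y_s$ at each $\hi_s$, and is either empty or has $\min\{C_j,\phi_j\}\ge\tau$.

Tables of disjoint subtrees with the same $\tau$ can be merged two at a time, by trying all ways to split $y$. We compute $R_j$ from the leaves upwards. For each admissible $C_j$, we subtract the demand of $j$ from $y$, and add $w_j$ to the corresponding entry of the merged table of its children with $\tau=C_j$. For $i\in B$, let $U_i(\tau,y)$ be the merged table of its children outside $B$. Let $U_0(y)$ be the merged table of the roots outside $B$, with $\tau=0$.

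We next optimize the control of the trunk. Call a trunk node \emph{available} if it is unrepaired and all its proper ancestors are repaired. No available node is an ancestor of another, so there are at most $K/\epsilon$ of them. The unrepaired trunk nodes are exactly the available nodes and their descendants in $B$. Those descendants have never been targeted.

A state records the time $t$, the available nodes and their counts $x_j(t)$, the number of idle steps so far, and a load $y$. It determines the health of every trunk node. There are $n^{O(\log n)}$ states.

At time zero, we may choose any load $y$ and collect $U_0(y)$. A transition either idles or targets an available node. If it repairs node $i$ at time $t+1$, it also chooses $y'\ge0$ such that $y+y'$ is a load, replaces $y$ by $y+y'$, and collects $w_i+U_i(t+1,y')$. We discard states in which a trunk node has failed, and states at time $\lo_s$ with fewer than $c_s$ idle steps. At time $H$, we accept if the whole trunk is repaired.

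Each accepting path gives a plan that obeys the frame and has the collected weight. Conversely, each plan obeying the frame gives an accepting path of at least its weight, by choosing the loads to be the actual demands of its branches. A longest path in this acyclic state graph therefore gives the required plan.
\end{IEEEproof}

\subsection{Limits of approximation}
ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables \cite{ipz}. Under this hypothesis, the exponent in Theorem~\ref{thm:forest} is nearly optimal, even for much weaker guarantees.

\begin{theorem}\label{thm:eth}
Assume ETH. For every $\gamma\in(0,1)$ there is $\delta>0$ such that no algorithm running in time $N^{O((\log N)^{1-\gamma})}$ computes a $(\log N)^{-\delta}$-optimal control sequence for all basic instances consisting of disjoint chains. The same holds for any constant factor $\alpha>0$.
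\end{theorem}

The restriction to forests cannot be relaxed at even one node.

\begin{theorem}\label{thm:gate}
For every $\gamma\in(0,1)$, it is NP-hard to distinguish $\OPT=N$ from $\OPT<N^\gamma$. This holds for basic instances in which at most one node has several in-neighbors and the underlying undirected graph is a tree.
\end{theorem}

\section{Conclusions}
For arbitrary repair and deterioration rates, recovery reduces to choosing a plan, after which one feedback rule suffices. Measured in terms of $n$, the unweighted problem has a polynomial-time approximation scheme for bounded clusters. Forests admit a quasi-polynomial scheme, which is nearly optimal under ETH. General DAGs admit essentially no polynomial-time approximation unless $\mathrm P=\mathrm{NP}$.

The exponents of the two schemes are large. Among our algorithms, only that of Theorem~\ref{thm:lp} is polynomial in the binary length of the input. We leave open whether Theorem~\ref{thm:ptas} extends to arbitrary weights, and whether its dependence on $\min\{T,L\}$ can be removed when there are no precedence constraints.

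\section{Appendix}
The first two reductions use basic instances of the following kind. Set $L=N+1$, $d_j=1/L$, $a_j=1-1/L$ and $v_0^j=D_j/L$, where $D_j\in\{1,\ldots,N\}$ is the \emph{deadline} of $j$. The node is repaired by a single step before time $D_j$, and otherwise fails. In particular, at most $t$ nodes with deadlines at most $t$ can be repaired.

\subsection{Proof of Proposition~\ref{prop:exact}}
We reduce from the NP-complete problem of deciding whether a family of triples in $\{1,\ldots,3r\}$ contains an exact cover \cite{garey}. We may assume there are at least $r$ triples. For each triple $x<y<z$, create a chain with deadlines
\begin{gather*}
r,\quad r+x,\quad r+y,\quad r+z,\\
7r+1-z,\quad7r+1-y,\quad7r+1-x.
\end{gather*}
The chains of an exact cover can be repaired in order of deadline, giving reward $7r$.

Conversely, at most $r$ chains can be started, so reward $7r$ requires $r$ complete chains. Among their $6r$ non-initial nodes, the $i$th smallest deadline must be at least $r+i$. These deadlines sum to $3r(8r+1)=\sum_{i=1}^{6r}(r+i)$, so they are exactly $r+1,\ldots,7r$. Those between $r+1$ and $4r$ show that the triples form an exact cover.\hfill$\blacksquare$

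\subsection{Proof of Theorem~\ref{thm:eth}}
We use two standard results.

First, the sparsification lemma \cite{ipz} and the quasi-linear PCP theorem \cite{dinur} give constants $\eta_0>0$ and $D_0$ with the following property. Consider 3-CNF formulas with $s$ clauses in which each variable occurs at most $D_0$ times. Call a formula \emph{far} if every assignment violates at least $\eta_0s$ clauses. Under ETH, satisfiable and far formulas cannot be distinguished in time $2^{O(s^{1-\xi})}$, for any $\xi>0$.

Second, powers of explicit expanders give an absolute constant $\kappa\ge1$ with the following property \cite{hoory}. For all $M,q\ge2$, one can construct in time polynomial in $M$ and $q$ a regular multigraph on $M$ vertices, of degree $D\le q^\kappa$, whose nontrivial normalized eigenvalues have absolute value at most $1/q$. By the expander mixing lemma, sets $X,Y$ with no edge between them satisfy
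\begin{equation}\label{eq:mix}
|X||Y|\le M^2/q^2.
\end{equation}

Choose an integer $c\ge2$ so large that $\chi=c+2\kappa+2$ satisfies $\chi(2-\gamma)<2c$. Put $\delta=1/\chi$. Given a formula with $s$ clauses, where $s$ is large, let $q$ be the least integer with $q^{2c}\ge12s$. Put $Q=q^c$, so that $Q^2=O(s)$.

\emph{Step 1: A sparse consistency problem.}
Call each occurrence of a variable a \emph{wire}, and add dummy wires until there are $Q^2$. Divide the wires into $Q$ rows of size $Q$ in two ways. The first keeps the occurrences of each variable together. The second keeps the wires of each clause together. Greedy packing achieves both, since there are at most $Q^2/4$ genuine wires and the sets to be kept together have bounded size.

The wires form a $Q$-regular bipartite multigraph between the two sets of rows. By K\H{o}nig's theorem, it has a proper edge coloring with $Q$ colors. Write rows and colors as words of length $c$ over an alphabet of size $q$. Give each wire the word of length $3c$ consisting of its first row, its color and its second row. The first $2c$ letters then take every possible value exactly once, and so do the last $2c$.

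For $0\le i\le2c$, let $\Pi_i$ partition the wires according to letters $i+1,\ldots,i+c$. Altogether there are $M=(2c+1)Q$ parts, called \emph{blocks}, each containing $Q$ wires. Two blocks are \emph{adjacent} if they belong to consecutive partitions and share a wire. Each block is adjacent to at most $2q$ others.

An assignment of bits to the wires of a block in $\Pi_0$ is \emph{valid} if occurrences of the same variable agree. For a block in $\Pi_{2c}$, it is valid if it satisfies all clauses in the block. For other blocks, all assignments are valid.

Suppose the formula is far, and all but $z$ blocks receive valid assignments that agree on adjacent pairs. Read the variables from the assigned blocks of $\Pi_0$, and set the others arbitrarily. Every clause with no wire in an unassigned block is satisfied, because the bits of its wires pass unchanged from $\Pi_0$ to $\Pi_{2c}$. Thus $zQ\ge\eta_0s$, and hence
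\begin{equation}\label{eq:omit}
z\ge\eta M
\end{equation}
for a constant $\eta>0$ depending on $c$.

\emph{Step 2: Amplifying the gap.}
Place the above expander on the blocks. The neighborhood of each of its $M$ vertices is a \emph{group}, which contains at most $DQ$ wires. A \emph{label} of a group is an assignment to these wires that is valid on each of its blocks. If some group has no label, the formula is unsatisfiable and we stop.

Two groups are \emph{linked} if they contain equal or adjacent blocks. Each group is linked to at most $D^2(2q+1)$ others. A set of groups, each with one label, is \emph{consistent} if linked members agree on their common wires.

If the formula is satisfiable, all $M$ groups can be labeled consistently. Suppose it is far, and let $X$ be a consistent set. Its labels give valid assignments to the blocks it covers, and these agree on adjacent pairs. By \eqref{eq:omit}, the set $Y$ of uncovered blocks has size at least $\eta M$. There is no expander edge between $X$ and $Y$, so \eqref{eq:mix} gives
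\begin{equation}\label{eq:few}
|X|\le M/(\eta q^2).
\end{equation}

\emph{Step 3: Encoding labels by chains.}
Create one chain for each group and each of its labels. We build the chains through consecutive \emph{epochs}, one for each group and one for each linked pair. The first epoch begins at time zero. Consider an epoch beginning at time $\tau$, and put $u=\tau+1$.

In the epoch of a group, append $u$ nodes with deadline $\tau+u$ to each chain of that group. The epoch ends at $\tau+u$. Since $2u>\tau+u$, at most one of these chains can pass this epoch.

In the epoch of a linked pair, represent a label by the bits of the common wires, in a fixed order, followed by their complements. This string has a length $h\le2DQ$. For $i=1,\ldots,h$, append $u$ nodes to each chain of the two groups. Their deadline is
\begin{align*}
&\tau+(2i-x_i)u &&\text{for string $x$ in the first group},\\
&\tau+(2i-1+x'_i)u &&\text{for string $x'$ in the second}.
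\end{align*}
The epoch ends at $\tau+2hu$.

If $x=x'$, the batches of the two chains fill the epoch exactly, with each batch ending at its deadline. If $x\ne x'$, the complements ensure that $x_i=1$ and $x_i'=0$ for some $i$. The two chains then contain $2iu$ nodes with deadlines at most $\tau+(2i-1)u=2iu-1$. They cannot both pass the epoch, regardless of what was done earlier.

Call the part of a chain built so far its \emph{head}. Let $Z$ be the total number of head nodes plus the end time of the last epoch. Append $Z$ further nodes to every chain. Give them deadline $N$, the resulting total number of nodes.

\emph{Step 4: The gap and the running time.}
If the formula is satisfiable, choose the $M$ chains of a consistent labeling. Repair their heads epoch by epoch, and then their remaining nodes. There is no idle time, so this finishes by time $N$. Hence $\OPT\ge MZ$.

If the formula is far, the chains with fully repaired heads form a consistent set. By \eqref{eq:few} and $M\ge q^2$,
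\[
\OPT\le Z+MZ/(\eta q^2)<MZ/q
\]
for large $s$.

There are $O(q^{c+2\kappa+1})$ epochs, and each multiplies $\tau+1$ by at most $4DQ+1$. There are at most $M2^{DQ}$ chains. Thus $\log N\le q^\chi$ for large $s$, and the construction takes time $2^{O(q^\chi)}$.

Both $(\log N)^{-\delta}$ and any fixed $\alpha>0$ are at least $1/q$ for large $s$. An algorithm as in the theorem would therefore distinguish satisfiable from far formulas in time
\[
2^{O(q^{\chi(2-\gamma)})}=2^{O(s^{1-\xi})}
\]
for some $\xi>0$. This contradicts ETH.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gate}}
The following problem is NP-complete \cite{lenstra}. We are given $r$ unit jobs arranged in disjoint chains, due dates $D_j\in\{0,\ldots,r\}$, and an integer $0\le z\le r$. A job is \emph{late} in an ordering if its position exceeds $D_j$. The question is whether some ordering that respects the chains has at most $z$ late jobs.

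Create a node for each job, keeping the chains. Add a \emph{gate} whose in-neighbors are the last nodes of the chains. Follow it by a chain of $Z=r^{\lceil1/\gamma\rceil}$ further nodes, so that $N=r+1+Z$. Put
\[
P=r+1,\qquad A=N+(r+2)^2,\qquad L=(P+1)A.
\]
All nodes have rates $d=1/L$ and $a=(A-1)/L$. Their initial health values are given by
\[
Lv_0^j=\begin{cases}
A+PD_j+r&\text{for a job},\\
Pr+z+1&\text{for the gate},\\
L-1&\text{after the gate}.
\end{cases}
\]
With unit weights and $T=\infty$, this is a basic instance of the stated shape. Only the gate can fail before time $A$. For a job,
\[
e_j(t)=P+\left\lceil\frac{t-PD_j-r}{A}\right\rceil.
\]
A job thus needs $P$ steps to be completed by time $PD_j+r$, and at least $P+1$ steps to be completed later. Up to time $A$, it never needs more than $P+1$ steps.

Suppose some ordering has at most $z$ late jobs. Repair the jobs in that order without interruption. The job in position $i$ starts by time $(P+1)(i-1)$. If $i\le D_j$, then $P$ more steps end by time $PD_j+r$, so they suffice. All jobs are therefore repaired by time $Pr+z$, when the gate is still alive. Before time $A$, the gate needs at most $P+2$ steps and each later node needs one. Since $Pr+z+P+2+Z<A$, all $N$ nodes are repaired.

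Conversely, suppose some sequence repairs the gate. Then all jobs are repaired by time $Pr+z$. Order them by repair time, which respects the chains. The job in position $i$ is repaired no earlier than time $Pi$. If $i>D_j$, this time exceeds $PD_j+r$, so the job uses at least $P+1$ steps. Hence at most $z$ jobs are late.

If no such ordering exists, the gate is never repaired, and $\OPT\le r<N^\gamma$.\hfill$\blacksquare$

\end{document}
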